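\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Sharp Growth Limits of Regular Feedback in Constrained Optimal Coordination of Uncertain Nonlinear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We determine how fast the unknown nonlinearities may grow in the constrained optimal coordination problem of Tang and Wang when the controller is regular, that is, finite-dimensional, continuous and defined everywhere. Each agent is a chain of $n$ integrators with a matched smooth nonlinearity, a known input gain and a known disturbance model. It measures $x,\dots,x^{(k)}$ without noise. We prove that a controller of degree $m\ge1$ in $x^{(k)}$ can achieve global exact coordination for all nonlinearities of degree $\alpha_j$ in $x^{(k+j)}$, $0\le j<n-k$, if and only if
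\[
\alpha_j\le\frac{1+(n-k)m}{1+jm}\quad\text{for every }j.
\]
The growth in $x,\dots,x^{(k-1)}$ may be arbitrary and need not be known. One explicit distributed controller attains these limits. Beyond them, there is a nonlinearity that forces finite escape even if the controller is centralized and designed for it. For full-state feedback, we also give a necessary and sufficient test for general growth rates. Two examples illustrate the results.

\section{Introduction}

In optimal coordination, physical agents must bring their outputs to the minimizer of a sum of private costs. Exact convergence has been obtained for several classes of nonlinear agents with uncertain parameters, e.g., in \cite{TW,ZLWJ}. Tang and Wang \cite{source} considered high-order agents with local set constraints, modeled disturbances and smooth unknown nonlinearities. Their controller combines an internal model, a neural network and an adaptive gain. It uses the full agent state and leaves a residual error. Its global stability rests on a gain function, which is selected in their proof from functions that bound the nonlinearity in all its variables. We ask how far this prior information can be reduced.

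Related questions have been studied for single plants. Funnel and barrier controllers need no growth information and can track asymptotically \cite{IRS,LT,V}, but their feedback laws are singular on the funnel boundary. Among laws without singularities, linear observers with a dynamic gain handle growth that is linear in the unmeasured states with an output-dependent rate \cite{PJ,LL,SL}. Homogeneous observers, including adaptive ones, have been developed for weighted-homogeneous growth \cite{APA,ZK}. On the negative side, Mazenc, Praly and Dayawansa \cite{MPD} showed that fast growth in unmeasured states defeats output feedback. Sharp limits on the capability of feedback are also known in discrete time \cite{XG,Liu}, where the controller reacts with a delay of one step.

To our knowledge, these works leave two questions open for continuous-time controllers without singularities. In which variables must the growth of the nonlinearity be restricted? How fast must the controller itself grow to overcome a given nonlinearity? We answer both for the agents of \cite{source}.

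The paper makes two contributions. First, Theorem~\ref{thm:main} gives the exact admissible exponents for every number of measured derivatives and every controller degree $m\ge1$. The critical exponents are attained, with unknown coefficients and zero residual error, and no growth bound is needed in the variables below the highest measured derivative. The result includes output feedback, which was left as future work in \cite{source}. Second, for the full-state setting of \cite{source}, Theorem~\ref{thm:gauge} replaces the exponents by an exact test for general growth rates. It follows that no regular controller handles all smooth nonlinearities. We also show that a smooth controller whose state cannot escape on its own, such as the neural controller of \cite{source} for unconstrained quadratic costs, already fails for some nonlinearities that depend on position alone.

Section~\ref{sec:formulation} states the problem. Section~\ref{sec:main} contains the designs and the matching lower bounds. Section~\ref{sec:example} gives examples, and Section~\ref{sec:con} concludes.

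{\sl Notation}: We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|y\|_P=(y^\top Py)^{1/2}$ and $\langle y\rangle=(1+\|y\|^2)^{1/2}$. The projection onto a closed convex set $\Omega$ is $P_\Omega$. The letters $C$ and $c$ denote positive constants that are independent of time and may change from line to line. Differential inequalities for locally Lipschitz functions hold almost everywhere.

\section{Problem Formulation}\label{sec:formulation}

As in \cite{source}, consider $N$ agents
\begin{align}\label{sys:agent}
x_i^{(n_i)}=g_i([x]_i)+u_i+d_i,\qquad d_i=D_i\omega_i,\qquad \dot\omega_i=S_i\omega_i,
\end{align}
where $x_i,u_i\in\R^q$, $n_i\ge2$ and $[x]_i=\col(x_i,\dots,x_i^{(n_i-1)})$. The input gain is known and has been normalized to $I_q$. The smooth function $g_i$, the matrix $D_i$ and the vector $\omega_i(0)$ are unknown. The matrix $S_i$ is known and may generate unbounded signals.

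Agent $i$ knows a cost $f_i$ and a set $\Omega_i\subset\R^q$. The agents communicate over a graph with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. We keep the two assumptions of \cite{source}.

\begin{ass}\label{ass:cost}
The sets $\Omega_i$ are closed and convex and have a common point. Each $f_i$ is strongly convex with Lipschitz gradient on an open set containing $\Omega_i$.
\end{ass}

\begin{ass}\label{ass:graph}
The communication graph is connected and undirected.
\end{ass}

Let $y^*$ be the minimizer of $f=\sum_if_i$ over $\bigcap_i\Omega_i$.

Agent $i$ measures $x_i,\dots,x_i^{(k_i)}$, where $0\le k_i\le n_i-1$. Put
\[
p_i=\col(x_i,\dots,x_i^{(k_i-1)}),\qquad v_i=x_i^{(k_i)},\qquad \nu_i=n_i-k_i .
\]
The case $k_i=n_i-1$ is that of \cite{source}. The case $k_i=0$, in which $p_i$ is absent, is output feedback. A \emph{regular controller} is a finite-dimensional system
\begin{align}\label{ctr:general}
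\dot\xi=\mathcal F(t,\xi,\bm p,\bm v),\qquad \bm u=\mathcal H(t,\xi,\bm p,\bm v),\qquad \xi(0)=\xi_0,
\end{align}
with $\mathcal F$ and $\mathcal H$ continuous for $t\ge0$ and all values of the other arguments. Here $\bm p,\bm v,\bm u$ stack the variables of all agents. Our lower bounds therefore cover centralized controllers, while our designs will be distributed.

A \emph{gauge} is a continuous nondecreasing function $\gamma$ on $[0,\infty)$ with $\gamma(s)\ge1+s$. Controller \eqref{ctr:general} has \emph{growth $\gamma_i$ in $v_i$} if, for each bounded set of the arguments other than $v_i$, there is $C$ such that
\[
\|\mathcal F\|+\|\mathcal H\|\le C\gamma_i(\|v_i\|)\qquad\text{for all }v_i\in\R^q .
\]
It has \emph{degree $m_i$ in $v_i$} if this holds with $\gamma_i(s)=(1+s)^{m_i}$, where $m_i\ge1$ is real. Its growth in $\xi$ and $\bm p$ is not restricted.

A controller \emph{solves the coordination problem} for $g_1,\dots,g_N$ if, for all initial agent states and all disturbances in \eqref{sys:agent}, every maximal solution is defined on $[0,\infty)$, each $[x]_i$ is bounded, and $x_i(t)\to y^*$ for each $i$.

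\section{Main Result}\label{sec:main}

We first reduce the problem to the regulation of one integrator chain per agent. We then find the admissible exponents, and finally treat general growth rates.

\subsection{Problem conversion}

Following \cite{source}, we use a reference generator and an internal model. We need a reference with square-integrable derivatives, and Assumption~\ref{ass:cost} does not guarantee Lagrange multipliers. We therefore use the classical device of a vanishing weight on the cost, see \cite{AC}, followed by a filter:
\begin{align}\label{ctr:gen}
\begin{split}
&\dot y_i=-y_i+P_{\Omega_i}\Big(y_i-\sum\nolimits_ja_{ij}(y_i-y_j)-\frac{\nabla f_i(P_{\Omega_i}y_i)}{1+t}\Big),\qquad y_i(0)\in\Omega_i,\\
&\big(\ddt+1\big)^{n_i}r_i=y_i .
\end{split}
\end{align}

\begin{lem}\label{lem:gen}
Under Assumptions~\ref{ass:cost}--\ref{ass:graph}, $y_i(t)\to y^*$ and $r_i(t)\to y^*$. For $1\le l\le n_i$, the derivative $r_i^{(l)}$ belongs to $L^2[0,\infty)$ and tends to zero.
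\end{lem}

\pb The right-hand side is globally Lipschitz in $\bm y=\col(y_1,\dots,y_N)$. By variation of constants, $\bm y$ stays in $\Omega=\prod_i\Omega_i$. After adding a constant, we may assume that $\tilde f(\bm y)=\sum_if_i(y_i)$ is nonnegative on $\Omega$. Let $\epsilon=1/(1+t)$ and $U=\frac12\bm y^\top(\mathcal L\otimes I_q)\bm y+\epsilon\tilde f(\bm y)$. Since $\bm y+\dot{\bm y}=P_\Omega(\bm y-\nabla U)$,
\[
(\nabla U+\dot{\bm y})^\top(\bm y+\dot{\bm y}-\bm y')\le0\qquad\text{for all }\bm y'\in\Omega .
\]
Taking $\bm y'=\bm y$ gives $\dot U\le-\|\dot{\bm y}\|^2$, so $\dot{\bm y}\in L^2$. Taking $\bm y'=\bm y^*=\col(y^*,\dots,y^*)$ and using convexity, we find that $V=U+\frac12\|\bm y-\bm y^*\|^2$ satisfies
\[
\dot V\le-\nabla U^\top(\bm y-\bm y^*)\le-\epsilon\,[U/\epsilon-f(y^*)].
\]

Fix $\delta\in(0,1)$. For small $\epsilon$, the bracket has a uniform positive lower bound on $\{\bm y\in\Omega:\|\bm y-\bm y^*\|\ge\delta\}$. Otherwise, some sequence in this set would satisfy $\limsup U/\epsilon\le f(y^*)$ with $\epsilon\to0$. It would be bounded by strong convexity, and a limit point would be a feasible consensus minimizer different from $\bm y^*$. On the rest of $\Omega$ we have $V\le C(\delta^2+\epsilon)$, with $C$ independent of $\delta$. Since $\int_0^\infty\epsilon\,\mathrm dt=\infty$, it follows that $\limsup V\le2C\delta^2$. Hence $\bm y\to\bm y^*$. The remaining claims hold because $r_i$ and $\dot r_i$ obey the same stable filter, with inputs $y_i$ and $\dot y_i$. \pe

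The rest of the design is local, so we drop the index $i$. Let $\Phi$ be the companion matrix of $s$ times the minimal polynomial of $S$, with ones on the superdiagonal, tensored with $I_q$. Let $\Psi=[I_q\ 0\ \cdots\ 0]$. Then $d=\Psi\tau$ and $\dot\tau=\Phi\tau$ for $\tau=\col(d,\dot d,\dots)$, and $\Phi\Psi^\top=0$. Choose $G$ such that $F=\Phi+G\Psi$ is Hurwitz, and note that $F\Psi^\top=G$. We use the internal model of \cite{source} with this additional zero mode:
\begin{align}\label{ctr:im}
u=w-\Psi\eta,\qquad \dot\eta=F\eta+Gu .
\end{align}
The input $w$ remains to be designed. With $\bar\eta=\eta-\tau-Gx^{(n-1)}$, we obtain
\begin{align}\label{sys:eta}
\dot{\bar\eta}=F\bar\eta+FGx^{(n-1)}-Gg,\qquad x^{(n)}=w+h_0,\qquad h_0=g-\Psi\bar\eta-\Psi Gx^{(n-1)} .
\end{align}

Define the measured error $\zeta=(\ddt+1)^k(x-r)$ and the vectors
\[
z=\col\big(x-r,\dots,(x-r)^{(k-1)}\big),\qquad e=\col(e_0,\dots,e_{\nu-1}),\quad e_j=\zeta^{(j)} .
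\]
Each $(x-r)^{(k+j)}$ with $j<\nu$ is a linear combination of $z,e_0,\dots,e_j$. The error system is
\begin{align}\label{sys:error}
\dot z=A_zz+B_z\zeta,\qquad \dot e=Ae+B(w+h),\qquad \zeta=E^\top e,
\end{align}
where $h=h_0-r^{(n)}+\Gamma\col(z,e)$ for a constant matrix $\Gamma$. The matrix $A_z$ is Hurwitz, $A$ is the upper shift with $\nu$ blocks, $B=\col(0,\dots,0,I_q)$ and $E=\col(I_q,0,\dots,0)$.

\begin{lem}\label{lem:l2}
If $[x]$ is bounded on $[0,T)$, where $T\le\infty$, then
\[
\int_0^t\|h\|^2\le C+C\int_0^t\|e\|^2\qquad\text{for all }t<T .
\]
\end{lem}

\pb The signals that satisfy a bound of this form are closed under linear combinations and Hurwitz filters. They include $e$, $z$ and $\dot r,\dots,r^{(n)}$, and hence $x-r$ and $\dot x,\dots,x^{(n-1)}$. Put $g_0=g(r,0,\dots,0)$. Since $g$ is smooth and $[x]$ and $r$ are bounded, they also include $g-g_0$ and $\dot g_0$. For $\tilde\eta=\bar\eta-\Psi^\top g_0$, we have
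\[
\dot{\tilde\eta}=F\tilde\eta+FGx^{(n-1)}-G(g-g_0)-\Psi^\top\dot g_0,\qquad h_0=g-g_0-\Psi\tilde\eta-\Psi Gx^{(n-1)} .
\]
Thus they include $\tilde\eta$, $h_0$ and $h$. \pe

\subsection{Solvability analysis}

We will use a linear observer with a gain that may increase very quickly. Put $\Lambda=\diag(0,1,\dots,\nu-1)\otimes I_q$ and $\Delta_L=\diag(1,L,\dots,L^{\nu-1})\otimes I_q$. For a square matrix $X$ and a diagonal matrix $J$, call $(X,J)$ \emph{$b$-stable} if some $P>0$ satisfies
\[
PX+X^\top P<0,\qquad PJ+JP\ge-2bP .
\]
Such coupled inequalities are a known tool in dynamic scaling \cite{PJ}. We prove the version we need.

\begin{lem}\label{lem:gain}
For every $b\in(0,1)$, there are $K$ and $H$ such that $(A-HE^\top,\Lambda)$ and $(M,\diag(\Lambda,\Lambda))$ are $b$-stable, where
\[
M=\begin{bmatrix}A&-BK\\HE^\top&A-HE^\top\end{bmatrix}.
\]
\end{lem}

\pb It suffices to take $q=1$. All integrals are over $(0,\infty)$, and $y\in\R^\nu$ is nonzero.

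First let $\pi(t)=E^\top\exp(-At)y$ and $\varphi(t)=(t+\delta)^{b-1}\exp(-t)$ with $\delta>0$. Replacing $y$ by $Ay$ or $\Lambda y$ replaces $\pi$ by $-\pi'$ or $t\pi'$. Define $P_o$ by $y^\top P_oy=\int\varphi\pi^2$, and let $H_0=\frac12\varphi(0)P_o^{-1}E$. Integration by parts gives
\begin{align*}
2y^\top P_o(A-H_0E^\top)y&=\int\varphi'\pi^2<0,\\
\lim_{\delta\to0}2y^\top P_o(\Lambda+bI)y&=\int(b+t)t^{b-1}\exp(-t)\,\pi^2>0 .
\end{align*}
So $(A-H_0E^\top,\Lambda)$ is $b$-stable with matrix $P_o$ when $\delta$ is small.

Next let $\pi(t)=B^\top\exp(-A^\top t)y$ and $\varphi(t)=(1+t)^{-\sigma}$ with $\sigma=2\nu-1+2b$. Replacing $y$ by $A^\top y$ or $\Lambda y$ now replaces $\pi$ by $-\pi'$ or $(\nu-1)\pi-t\pi'$. Define $W$ by $y^\top Wy=\int\varphi\pi^2$, and let $K=\frac12B^\top W^{-1}$. Then
\[
2y^\top(A-BK)Wy=\int\varphi'\pi^2<0,\qquad 2y^\top W(\Lambda+bI)y=\int\frac{\sigma\varphi\pi^2}{1+t}>0 .
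\]
So $(A-BK,\Lambda)$ is $b$-stable with matrix $W^{-1}$.

Finally, take $H=\ell\Delta_\ell H_0$ with $\ell\ge1$. The first claim follows from $A-HE^\top=\ell\Delta_\ell(A-H_0E^\top)\Delta_\ell^{-1}$. Let $Q=\ell^{1-\nu}\Delta_\ell$, so that $\|Q\|\le1$. For $Y=\col(Y_1,Y_2)$ and $Z=Q^{-1}(Y_1-Y_2)$, the system $\dot Y=MY$ becomes
\[
\dot Y_1=(A-BK)Y_1+BKQZ,\qquad \dot Z=\ell(A-H_0E^\top)Z-BK(Y_1-QZ).
\]
For large $\ell$, the form $Y_1^\top W^{-1}Y_1+Z^\top P_oZ$ is a strict Lyapunov function. The coordinate change commutes with $\diag(\Lambda,\Lambda)$, which proves the second claim. \pe

Given $m\ge1$, take $K$ and $H$ from Lemma~\ref{lem:gain} with $b=1/(4m)$. We complete the controller by
\begin{align}\label{ctr:main}
\begin{split}
w&=-KL^\nu\Delta_L^{-1}\hat e,\qquad\quad \dot{\hat e}=A\hat e+L\Delta_LH(\zeta-E^\top\hat e),\qquad L=\theta^2,\\
\dot\theta&=\theta^2\psi,\quad\theta(0)=1,\qquad \psi=\|\zeta\|^2\langle\zeta\rangle^{m-2}.
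\end{split}
\end{align}
The entries of $L^\nu\Delta_L^{-1}$ are polynomials in $\theta$. Hence \eqref{ctr:gen}, \eqref{ctr:im} and \eqref{ctr:main} form a regular distributed controller of degree $m_i$ in each $v_i$. If $m$ is an even integer, \eqref{ctr:main} is polynomial. Define
\[
\beta_{ij}=\frac{1+\nu_im_i}{1+jm_i},\qquad 0\le j<\nu_i .
\]

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:cost}--\ref{ass:graph} hold, and fix $k_i\in\{0,\dots,n_i-1\}$ and $m_i\ge1$.
\begin{itemize}
\item[1)] Suppose that for each $i$ and each $R>0$ there is an unknown constant $C_R$ such that
\begin{align}\label{eq:class}
\|g_i([x]_i)\|\le C_R\Big(1+\sum_{j=0}^{\nu_i-1}\|v_i^{(j)}\|^{\beta_{ij}}\Big)\qquad\text{whenever }\|p_i\|\le R .
\end{align}
Then controller \eqref{ctr:gen}, \eqref{ctr:im}, \eqref{ctr:main} solves the coordination problem. Moreover, $[x]_i\to\col(y^*,0,\dots,0)$, and $\theta_i$, $\hat e_i$, $\eta_i-\tau_i$ and $u_i+d_i$ are bounded.
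\item[2)] No exponent in \eqref{eq:class} can be increased. Precisely, fix $i$, $j$, a number $\alpha>\beta_{ij}$, a unit vector $\bm b\in\R^q$, and any regular controller of degree $m_i$ in $v_i$. Let
\[
g_i=\kappa\,\langle\bm b^\top v_i^{(j)}\rangle^\alpha\,\bm b,\qquad\kappa\ge1,
\]
and let the other nonlinearities and all disturbances vanish. Fix any initial state and add $\varrho\bm b$ to $x_i^{(n_i-1)}(0)$, where $\varrho\ge0$. For each $T_0\in(0,1]$, the closed loop has no solution on $[0,T_0]$ once $\kappa+\varrho$ is large enough.
\end{itemize}
\end{thm}

\pb Steps 1--5 prove part 1), and Step 6 proves part 2). In Steps 1--5 we consider a maximal solution for one agent on $[0,T)$, $T\le\infty$. Constants may depend on this solution.

{\it Step 1}: We bound the lower derivatives. Since $\ddt(1/\theta)=-\psi$, the gains $\theta$ and $L$ are nondecreasing and
\begin{align}\label{eq:budget}
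\int_0^T\psi\,\mathrm dt\le1 .
\end{align}
Both $\|\zeta\|$ and $\|\zeta\|^m$ are at most $1+C\psi$. Thus the $z$-subsystem is driven by the sum of a bounded and an integrable signal. Hence $z$ and $p$ are bounded, and \eqref{eq:class} holds along the solution with a single constant. Define
\[
\mu(t)=\max\Big\{1,\ \max_{s\le t}\max_j\|e_j(s)\|^{\beta_j}\Big\},\qquad \lambda(t)=\mu(t)^{m/(1+\nu m)} .
\]
We have $\|v^{(j)}\|\le C(1+\|e_0\|+\dots+\|e_j\|)$ and $\beta_0>\dots>\beta_{\nu-1}>1$. Therefore \eqref{eq:class} and \eqref{sys:eta} give
\begin{align}\label{eq:h}
\|g\|+\|\bar\eta\|+\|h\|\le C\mu .
\end{align}

{\it Step 2}: We bound the input in terms of the gain. Let $Y=\col(Y_1,Y_2)$ with $Y_1=\Delta_L^{-1}e$ and $Y_2=\Delta_L^{-1}\hat e$. Then
\begin{align}\label{sys:scaled}
\dot Y=LMY-\frac{\dot L}{L}\diag(\Lambda,\Lambda)Y+L^{1-\nu}\col(Bh,0).
\end{align}
Let $P_2$ and $P$ be the matrices for the first and second pair in Lemma~\ref{lem:gain}. By the second block of \eqref{sys:scaled}, the function $V=L^{-b}\|Y_2\|_{P_2}$ satisfies $\dot V\le-cLV+CL^{1-b}\|\zeta\|$. Young's inequality, $bm=1/4$ and $\ddt L^{1/4}=\frac12L^{3/4}\psi$ yield
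\[
\ddt V^m\le-cLV^m+CL^{3/4}\|\zeta\|^m\le L(C-cV^m)+C\ddt L^{1/4}.
\]
The first term on the right is nonpositive whenever $V^m\ge C/c$. Hence $V^m\le CL^{1/4}$, and so
\begin{align}\label{eq:w}
\|Y_2\|\le CL^{1/(2m)},\qquad \|w\|\le CL^{\nu+1/(2m)} .
\end{align}

{\it Step 3}: We use a rescaling argument to show that
\begin{align}\label{eq:mu}
\mu\le CL^{\nu+1/(2m)} .
\end{align}
Otherwise, $\mu(t_l)/L(t_l)^{\nu+1/(2m)}\to\infty$ along a sequence $t_l$. Replace $t_l$ by the first time at which $\mu$ takes the value $\mu(t_l)$. This does not decrease the ratio. Then $t_l\to T$, $\lambda_l=\lambda(t_l)\to\infty$, and $\|e_j(t_l)\|^{\beta_j}=\mu(t_l)$ for some $j$ depending on $l$. For large $l$, define
\[
\zeta_l(s)=\lambda_l^{-1/m}\zeta(t_l+s/\lambda_l),\qquad -1\le s\le0 .
\]
Since $\lambda_l^{j+1/m}=\mu(t_l)^{1/\beta_j}$, we have $\|\zeta_l^{(j)}\|\le1$ for all $j<\nu$, with equality at $s=0$ for some $j$. By \eqref{eq:h} and \eqref{eq:w}, also $\|\zeta_l^{(\nu)}\|=\|w+h\|/\mu(t_l)\le C$. The Arzel\`a--Ascoli theorem gives a subsequence that converges in $C^{\nu-1}[-1,0]$ to a nonzero function. However, \eqref{eq:budget} implies
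\[
\int_{-1}^0\|\zeta_l\|^m\,\mathrm ds=\int_{t_l-1/\lambda_l}^{t_l}\|\zeta\|^m\,\mathrm dt\le\frac1{\lambda_l}+C\int_{t_l-1/\lambda_l}^T\psi\,\mathrm dt\to0 .
\]
This contradiction proves \eqref{eq:mu}.

{\it Step 4}: We show that the gain is bounded. Suppose instead that $L\to\infty$ as $t\to T$. Then $\lambda/L\to0$ by \eqref{eq:mu}. Moreover,
\[
\|e_j\|^{\beta_j}\le\|e_j\|\,\mu^{1-1/\beta_j}=\|e_j\|\lambda^{\nu-j}\le(\lambda/L)^{\nu-j}L^\nu\|Y\| .
\]
By \eqref{eq:h}, for each $\varepsilon>0$ there is thus $C_\varepsilon$ such that
\begin{align}\label{eq:small}
\|h(t)\|\le C_\varepsilon+\varepsilon\max_{s\le t}L(s)^\nu\|Y(s)\|_P .
\end{align}
For $-b\le a\le\nu$, let $V_a=L^a\|Y\|_P$. By \eqref{sys:scaled}, there are $c_0,C_0>0$ such that
\begin{align}\label{eq:Va}
\dot V_a\le\Big[-c_0L+(a+b)\frac{\dot L}{L}\Big]V_a+C_0L^{1+a-\nu}\|h\| .
\end{align}
Suppose that $(a+b)\dot L/L^2\le c_0/2$ near $T$. Using \eqref{eq:small} with $\varepsilon=c_0/(4C_0)$ and the monotonicity of $L$, we obtain, near $T$,
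\[
\dot V_a\le L\Big[-\frac{c_0}2V_a+\frac{c_0}4\max_{s\le t}V_a(s)+C\Big].
\]
The bracket is negative whenever $V_a$ is large and close to its running maximum. Hence $V_a$ is bounded.

This argument applies directly to $a=-b$. It gives $\|\zeta\|\le CL^b$, and therefore
\[
\dot L/L^2=2L^{-1/2}\psi\le CL^{-1/4}\to0 .
\]
It now applies to $a=\nu-1$. Since $\|e\|\le CV_{\nu-1}$, the state $[x]$ is bounded and Lemma~\ref{lem:l2} holds. For $t$ beyond some $t_0<T$, inequality \eqref{eq:Va} gives
\[
\ddt V_{\nu-1}^2\le-c_0LV_{\nu-1}^2+C_0^2V_{\nu-1}^2+\|h\|^2 .
\]
Integrating and using Lemma~\ref{lem:l2}, we get $\int_{t_0}^t(c_0L-C)V_{\nu-1}^2\le C$. Because $L\to\infty$, the function $LV_{\nu-1}^2$ is integrable on $[0,T)$. As $\zeta$ is bounded, $\ddt\ln\theta=\theta\psi\le CL\|\zeta\|^2$ is integrable too. This contradicts $L\to\infty$.

{\it Step 5}: We prove convergence. Since $L$ is bounded, \eqref{eq:h}, \eqref{eq:w} and \eqref{eq:mu} bound $e$, $\bar\eta$, $h$, $\hat e$ and $w$. Hence $[x]$, $\eta-\tau$ and $u+d=w-\Psi(\eta-\tau)$ are bounded, and $T=\infty$. By \eqref{eq:budget}, $\zeta\in L^2$. Since $\dot e$ is bounded, Barbalat's lemma gives $e_0\to0$, and then successively $e_1,\dots,e_{\nu-1}\to0$. Thus $z\to0$, and Lemma~\ref{lem:gen} completes part 1).

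{\it Step 6}: We show that the agent escapes before the controller state can move far. This idea comes from \cite{MPD}. Here the controller sees the escaping signal $v=v_i$, so we need a bound on its rate of escape. We obtain one by the test function method \cite{MP}. Constants are now independent of $\kappa$, $\varrho$ and the solution.

Suppose a solution exists on $[0,T_0]$. Let $X$ collect $\xi$, $p_i$, the states of the other agents, and $\int_0^t\|u_i\|$. Let $T\in(0,T_0]$ be maximal such that $\|X(t)-X(0)\|\le1$ on $[0,T]$. On this interval,
\begin{align}\label{eq:slow}
\|\dot X\|\le C(1+\|v\|)^m .
\end{align}
Put $l=\nu-j$. Since $l\beta_j/(\beta_j-1)=\nu+1/m$ and $\alpha>\beta_j$, we can choose $\delta\in(0,1/m)$ with $l\alpha/(\alpha-1)<\nu+\delta$. Let
\[
\sigma=\nu-1+\delta,\qquad \chi=\bm b^\top v^{(j)},\qquad I=\int_0^T\langle\chi\rangle^\alpha(T-t)^\sigma\,\mathrm dt .
\]
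Multiply $\chi^{(l)}=\kappa\langle\chi\rangle^\alpha+\bm b^\top u_i$ by $(T-t)^\sigma$ and integrate by parts $l$ times. The boundary terms at $T$ vanish because $\sigma>l-1$. Those at $0$ add up to $-\varrho T^\sigma+O(1)$. Using $\int_0^T\|u_i\|\le1$ and Young's inequality, we get
\begin{align*}
\kappa I+\varrho T^\sigma&\le C+C\int_0^T\langle\chi\rangle(T-t)^{\sigma-l}\,\mathrm dt\\
&\le C+\frac I2+C\int_0^T(T-t)^{\sigma-l\alpha/(\alpha-1)}\,\mathrm dt .
\end{align*}
The last exponent exceeds $-1$, so $\kappa I+\varrho T^\sigma\le C$. Since $I\ge T^{\sigma+1}/(\sigma+1)$, this implies
\begin{align}\label{eq:time}
(\kappa+\varrho)T^{\sigma+1}\le C .
\end{align}
It also implies, for $t<T$,
\[
\|v^{(\nu-1)}(t)\|\le C+\varrho+\kappa I(T-t)^{-\sigma}\le C(T-t)^{-\sigma}.
\]
Integrating $\nu-1$ times gives $\|v(t)\|\le C(T-t)^{-\delta}$. By \eqref{eq:slow} and $m\delta<1$, we have $\|X(T)-X(0)\|\le CT^{1-m\delta}$. For large $\kappa+\varrho$, \eqref{eq:time} now gives both $T<T_0$ and $\|X(T)-X(0)\|<1$. This contradicts the maximality of $T$. \pe

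\begin{rem}
Part 2) has two consequences. With $\kappa=1$ and $\varrho$ large, a single known nonlinearity defeats every controller of degree $m_i$. So knowing $g_i$ would not raise the admissible exponents. With $\varrho=0$ and $\kappa$ large, an unknown coefficient defeats the controller even if the initial state is known in advance.
\end{rem}

\begin{rem}
The factor $\theta^2$ in the gain law is the main difference from the adaptation in \cite{source}. It gives \eqref{eq:budget} before any property of the plant is used, which is why $C_R$ may depend on $R$ in an arbitrary way. For $k_i=0$, the exponents $\beta_{ij}$ are familiar from homogeneous designs \cite{APA}, and our contribution is the least controller degree. A homogeneous observer with these weights has an output injection of degree $1+n_im_i$. Theorem~\ref{thm:main} shows that degree $m_i$ is enough and that no degree in $[1,m_i)$ is.
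\end{rem}

\subsection{General growth rates}

We now take $k_i=n_i-1$, as in \cite{source}. Theorem~\ref{thm:main} then says that degree $m$ overcomes exactly degree $m+1$ in the highest derivative. To go beyond powers, let $\mathcal C(\phi)$, for a gauge $\phi$, consist of all smooth $g$ such that
\[
\sup_{\|p\|\le R,\ v\in\R^q}\frac{\|g(p,v)\|}{\phi(\|v\|)}<\infty\qquad\text{for every }R>0 .
\]
For a gauge $\gamma$, replace \eqref{ctr:main} by the following law, which has growth $\gamma$ in $v$:
\begin{align}\label{ctr:gauge}
w=-\theta\zeta-\gamma(\|v\|)\frac{\zeta}{\langle\zeta\rangle},\qquad \dot\theta=\theta^2\psi,\quad\theta(0)=1,\qquad \psi=\big[\langle\zeta\rangle+\gamma(\|v\|)\big]\frac{\|\zeta\|^2}{\langle\zeta\rangle^2}.
\end{align}

\begin{thm}\label{thm:gauge}
Suppose Assumptions~\ref{ass:cost}--\ref{ass:graph} hold. Let $k_i=n_i-1$, and let $\gamma_i$ and $\phi_i$ be gauges. Some regular controller with growth $\gamma_i$ in each $v_i$ solves the coordination problem for all $g_i\in\mathcal C(\phi_i)$ if and only if, for every $i$,
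\begin{align}\label{eq:test}
\int_0^\infty\frac{\gamma_i(s)}{\phi_i(s)}\,\mathrm ds=\infty\qquad\text{or}\qquad\sup_{s\ge0}\frac{\gamma_i(s)}{\phi_i(s)}=\infty .
\end{align}
If this holds, controller \eqref{ctr:gen}, \eqref{ctr:im}, \eqref{ctr:gauge}, which does not depend on the $\phi_i$, solves it with bounded gains. If it fails, every regular controller with this growth has a finite escape time for some $g_i\in\mathcal C(\phi_i)$ and some initial state.
\end{thm}

\pb {\it Step 1}: We prove sufficiency. As before, \eqref{eq:budget} holds and $\|\zeta\|\le1+2\psi$. Hence $z$, $p$ and $\zeta-v$ are bounded. Choose $s_0>\|v(0)\|$ so large that $\|v\|\ge s_0$ implies $\|\zeta\|\ge1$ and $v^\top\zeta\ge\frac12\|v\|\langle\zeta\rangle$. Let $\bar v(t)=\max_{s\le t}\|v(s)\|$. By \eqref{sys:eta}, $\|h_0\|\le C\phi(\bar v)$, and so
\begin{align}\label{eq:v}
\ddt\|v\|\le C\phi(\bar v)-\tfrac12\gamma(\|v\|)\qquad\text{whenever }\|v\|\ge s_0 .
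\end{align}

Suppose that $v$ is unbounded. When $\|v\|$ first reaches a level $s\ge s_0$, its derivative is nonnegative, so $\gamma(s)\le2C\phi(s)$. Thus $\gamma/\phi$ is bounded. Next, almost everywhere, $\dot{\bar v}=0$ on $\{\bar v>\|v\|\}$ and $\dot{\bar v}=\ddt\|v\|$ on $\{\bar v=\|v\|\}$. Once $\bar v\ge s_0$, inequality \eqref{eq:v} therefore gives $\gamma(\bar v)\dot{\bar v}/\phi(\bar v)\le2C\psi$. By \eqref{eq:budget}, $\gamma/\phi$ is also integrable. This contradicts \eqref{eq:test}.

Hence $[x]$ and $\bar\eta$ are bounded, and $c\|\zeta\|^2\le\psi\le C\|\zeta\|^2$. So $e=\zeta\in L^2[0,T)$, and $h\in L^2[0,T)$ by Lemma~\ref{lem:l2}. Integrating $\frac12\ddt\|\zeta\|^2\le\zeta^\top h-\theta\|\zeta\|^2$ shows that $\ddt\ln\theta=\theta\psi$ is integrable. Thus $\theta$ is bounded and $T=\infty$. Convergence follows as in Step 5 above.

{\it Step 2}: We prove necessity. Suppose that $\gamma/\phi$ is bounded and integrable for agent $i$. Choose a smooth function $\tilde\phi$ on $\R^q$ with $\phi(\|v\|)\le\tilde\phi(v)\le2\phi(\|v\|)$. Let $g_i=\kappa\tilde\phi(v)\bm b$ for a unit vector $\bm b$, and set the other nonlinearities and all disturbances to zero. Fix an initial state with $v(0)=0$.

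Suppose a solution exists on $[0,1]$, and define $X$ and $T$ as in Step 6 above, with $T_0=1$. On $[0,T]$,
\[
\|u_i\|\le\|\dot X\|\le C\gamma(\|v\|)\le C\tilde\phi(v),
\]
with constants independent of $\kappa$. For large $\kappa$, the vector $\dot v/(\kappa\tilde\phi(v))$ thus lies in the closed ball of radius $1/10$ about $\bm b$. For $t>0$, the vector $v(t)$ is then a positive multiple of a point of this ball. It follows that $\ddt\|v\|\ge\frac\kappa2\phi(\|v\|)$, and hence
\[
\int_0^T\gamma(\|v\|)\,\mathrm dt\le\frac2\kappa\int_0^\infty\frac{\gamma(s)}{\phi(s)}\,\mathrm ds .
\]
So $T$ and $\|X(T)-X(0)\|$ are both $O(1/\kappa)$. For large $\kappa$, this contradicts the maximality of $T$. \pe

For $\gamma(s)=1+s$, the integral in \eqref{eq:test} has the form of Nagumo's classical condition \cite{N}. We close with two limits that do not depend on any prescribed controller growth.

\begin{prop}\label{prop:no}
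Consider any regular controller \eqref{ctr:general}, and let the disturbances vanish.
\begin{itemize}
\item[1)] There are smooth nonlinearities $g_i=g_i(x_i^{(n_i-1)})$ and an initial state for which the closed loop has a finite escape time.
\item[2)] Suppose that $\mathcal F$ and $\mathcal H$ are smooth, and that the $\xi$-equation has a solution on every compact interval $[0,T]$ for every continuous input $(\bm p,\bm v)$. Then the same conclusion holds with smooth nonlinearities $g_i=g_i(x_i)$.
\end{itemize}
\end{prop}

\pb For 1), regard the controller as a full-state controller and fix $i$. Let $\gamma(s)$ be $1+s$ plus the maximum of $\|\mathcal F\|+\|\mathcal H\|$ over the set where $v_i$ and the vector of the other arguments both have norm at most $s$. This is a gauge. If the other arguments have norm at most $R$, then $\|\mathcal F\|+\|\mathcal H\|\le\gamma(R)\gamma(\|v_i\|)$. Apply Step 2 of the preceding proof with $\phi(s)=(1+s^2)\gamma(s)$.

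For 2), feed the controller with $x_i(t)=t\bm b/(1-t)$, $0\le t<1$, for all $i$. It returns smooth inputs $u_i$ on $[0,1)$. For $s=\bm b^\top x_i\ge0$, define $g_i(x_i)$ as the value of $x_i^{(n_i)}(t)-u_i(t)$ at $t=s/(1+s)$. Extend this function of $s$ smoothly to $s<0$. The prescribed trajectories solve the closed loop and escape at $t=1$. \pe

\begin{rem}
For quadratic costs and $\Omega_i=\R^q$, part 2) applies to the controller of \cite{source} with any fixed smooth gain functions and any number of neurons. Its gain functions must therefore be chosen from information on the nonlinearities, as they are in that paper's proof. In contrast, controller \eqref{ctr:main} with $k_i\ge1$ handles all smooth $g_i(x_i)$ at once. Its gain can escape when it is driven by an arbitrary signal, and part 2) shows that a smooth controller with this coverage must allow such an escape.
\end{rem}

\section{Illustrative Examples}\label{sec:example}

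The following examples are analytical applications of the theorems.

{\it Example 1}. Consider the agents simulated in \cite{source}, with known input gains. The flexible-joint manipulators have $n_i=4$ and
\[
g_i=-(c_1\cos x_i+c_2)\ddot x_i+c_1(\dot x_i^2-c_3)\sin x_i
\]
for unknown constants $c_1,c_2,c_3$. With $k_i=0$ and $m_i=1$, the admissible exponents are $5$, $5/2$, $5/3$ and $5/4$, so \eqref{eq:class} holds. The Van der Pol and Duffing agents have $n_i=2$, and their nonlinear terms are $x_i^2\dot x_i$ and $x_i^3$. With $k_i=0$ and $m_i=2$, the exponents are $5$ and $5/3$. Young's inequality gives $x_i^2|\dot x_i|\le|x_i|^5+|\dot x_i|^{5/3}$, so \eqref{eq:class} holds again. Both networks therefore reach $y^*$ exactly from position measurements alone, for all values of the unknown coefficients.

{\it Example 2}. Let $q=1$, $n_i=2$, $k_i=1$ and $m_i=2$. The polynomial law \eqref{ctr:main} handles every nonlinearity
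\[
g_i=c_0(x_i)+c_1(x_i)\dot x_i+c_2(x_i)\dot x_i^2+c_3(x_i)\dot x_i^3
\]
with unknown smooth functions $c_0,\dots,c_3$, however fast they grow. Theorem~\ref{thm:gauge} locates the boundary more finely. For $a\ge0$, a regular controller of degree two in the velocities can handle all of $\mathcal C(\phi)$ with $\phi(s)=(1+s)^3\ln^a(3+s)$ if and only if $a\le1$.

\section{Conclusion}\label{sec:con}

We have found the exact growth exponents that regular feedback of a given degree $m\ge1$ can overcome in the coordination problem of \cite{source}, and an exact test for general growth rates under full-state feedback. Explicit distributed controllers attain these limits with zero residual error. They need no growth information in the variables below the highest measured derivative. The positive results assume exact measurements, unlimited inputs, known input gains and known exosystem matrices, and the bound on the adaptive gain depends on the plant and the initial state. The corresponding limits with measurement noise or unmatched nonlinearities are not addressed here.

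\begin{thebibliography}{99}

\bibitem{TW} Y. Tang and X. Wang, ``Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties,'' arXiv:2001.00715, 2020.

\bibitem{ZLWJ} J. Zhang, L. Liu, X. Wang, and H. Ji, ``Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback,'' arXiv:2111.08482, 2021.

\bibitem{source} Y. Tang and D. Wang, ``Neural network-based constrained optimal coordination for heterogeneous uncertain nonlinear multi-agent systems,'' arXiv:2005.10498, 2020.

\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.

\bibitem{LT} J. G. Lee and S. Trenn, ``Asymptotic tracking via funnel control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.

\bibitem{V} C. K. Verginis, ``Barrier integral control for global asymptotic tracking of uncertain nonlinear systems under state and input constraints,'' arXiv:2409.04767.

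\bibitem{PJ} L. Praly and Z.-P. Jiang, ``Linear output feedback with dynamic high gain for nonlinear systems,'' \emph{Systems Control Lett.}, vol. 53, 2004.

\bibitem{LL} H. Lei and W. Lin, ``Adaptive regulation of uncertain nonlinear systems by output feedback: A universal control approach,'' \emph{Systems Control Lett.}, vol. 56, 2007.

\bibitem{SL} Y. Shen and L. Lin, ``Adaptive output feedback stabilization for nonlinear systems with unknown polynomial-of-output growth rate and sensor uncertainty,'' \emph{Kybernetika}, vol. 58, 2022.

\bibitem{APA} V. Andrieu, L. Praly, and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.

\bibitem{ZK} J. Zhai and H. R. Karimi, ``Universal adaptive control for uncertain nonlinear systems via output feedback,'' \emph{Information Sciences}, 2019.

\bibitem{MPD} F. Mazenc, L. Praly, and W. P. Dayawansa, ``Global stabilization by output feedback: Examples and counterexamples,'' \emph{Systems Control Lett.}, vol. 23, 1994.

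\bibitem{XG} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.

\bibitem{Liu} Z. Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.

\bibitem{AC} H. Attouch and M.-O. Czarnecki, ``Asymptotic behavior of coupled dynamical systems with multiscale aspects,'' \emph{J. Differential Equations}, vol. 248, 2010.

\bibitem{MP} E. Mitidieri and S. I. Pohozaev, ``A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities,'' \emph{Proc. Steklov Inst. Math.}, vol. 234, 2001.

\bibitem{N} M. Nagumo, ``\"Uber die Differentialgleichung $y''=f(x,y,y')$,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol. 19, 1937.

\end{thebibliography}

\end{document}
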